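\documentclass[10pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{Statistical non-equivalence of stochastic and deterministic\\ policy optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An MDP with a stochastic policy can be rewritten as an MDP with a deterministic policy, by moving the control noise into the dynamics. Todorov showed that this preserves the policy performance and its gradient. We show that it can increase the number of rollouts needed for learning superpolynomially, and we determine by how much. Consider Gaussian control noise with $N$ scalar components per rollout, a bounded state cost, and a quadratic control cost under which it pays to spend up to $B$ nats of control energy. For $1 \ll B \ll N$, a near-optimal open-loop policy can be found from $N e^{(1+o(1))B}$ rollouts in the stochastic formulation. In the deterministic formulation, the minimax number over all adaptive learners is $(N/B)^{(1/2+o(1))B}$. We also find the exact limiting error for evaluating many feedback policies in the deterministic formulation. For fixed $B$ it is a staircase, with one step at each power of $\sqrt{N}$ rollouts.
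\end{abstract}

\section{Introduction}

Control noise can be regarded as part of the policy or as part of the dynamics. The first view leads to the stochastic policy gradient \cite{sutton}, and the second to the deterministic one \cite{silver}. Todorov \cite{todorov} proved that the choice has no effect on the gradient. He did so first for Gaussian noise and quadratic control cost, and then for any stochastic policy, by making the parameters of the control density the controls of a new MDP. The latter construction was also found by He, Mahmood and White \cite{he}. Which formulation is better for learning is left in \cite{todorov} as an empirical question.

Here we ask whether the equivalence extends to the number of rollouts, when the dynamics are unknown and each side uses the best possible algorithm. It does not, even in the Quadratic-Gaussian family and even up to a polynomial. Let $N$ be the control dimension times the horizon. Roughly, each nat of control energy multiplies the number of rollouts by $e$ in the stochastic formulation, and by $\sqrt{N}$ in the deterministic one. For example, when the control cost weight is of order $1/\ln N$, the same optimization problem takes at most $N^{2+o(1)}$ rollouts in the first formulation and $N^{(1/2+o(1))\ln N}$ in the second. We construct MDPs which force this gap, and give a learning algorithm which attains the same exponent in every MDP of the family. We then obtain exact asymptotic errors for policy evaluation.

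\section{Background: Learning from rollouts in Quadratic-Gaussian MDPs}

We consider episodes of length $H$ with states $x_t \in \R^{n_x}$ and controls $u_t \in \R^{n_u}$, and set $N \equiv n_u H$. The initial state has distribution $p_0$, the dynamics are $x_{t+1} = f_t(x_t,u_t)$, and the cost of a rollout is:
\begin{equation}
Y + \frac{\lambda}{2} \sum\nolimits_{t<H} |u_t|^2, \quad \textrm{where } Y \equiv \sum\nolimits_{t \le H} q_t(x_t)
\end{equation}
We assume only that $f_t, q_t$ are measurable and that $0 \le Y \le 1$ on every trajectory. A policy $\mu$ produces controls $u_t = \mu_t(x_t) + d_t$ with independent noise $d_t \sim \mathcal{N}(0,I)$. This is the episodic Quadratic-Gaussian family of \cite{todorov}, with control cost matrix proportional to the inverse noise covariance. Write $c(\mu)$ for the expectation of $Y$ under $\mu$. Dropping the constant $\lambda N/2$, the performance is:
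\begin{equation}
J(\mu) = c(\mu) + \lambda \, \E \left[ \tfrac{1}{2} \sum\nolimits_{t<H} |\mu_t(x_t)|^2 \right]
\end{equation}
We say that $\mu$ has \emph{energy at most} $B$ if the quantity in brackets is at most $B$ on every trajectory the system can produce. Then $B$ bounds the KL divergence between rollouts under $\mu$ and under the zero policy. Throughout we write $r \equiv \sqrt{2B}$.

The two equivalent MDPs of \cite{todorov} give two ways to interact with this system:
\begin{itemize}
\item[(S)] The learner chooses $u_t$. Any noise is generated by the learner.
\item[(D)] The learner chooses $\eta_t$. The system receives $u_t = \eta_t + d_t$, and the control cost is evaluated at $\eta_t$.
\end{itemize}
In both cases the learner runs $n$ rollouts starting from $p_0$, and observes all states and costs. It is not told $f$, and in (D) it is not told $d_t$. Its choices are unrestricted: they may be random, arbitrarily large, and depend on everything seen so far. An S-learner can simulate a D-learner, so the question is how much is lost in the other direction. Minimax quantities refer to the worst case over $n_x, p_0, f, q$. Our results hold however $N$ is split between $n_u$ and $H$, and so they cover scalar controls as well as single-step problems.

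\subsection{Background notes}

Let $\phi, \Phi$ be the standard normal density and distribution function, and let $\|p\|_s \equiv (\int |p|^s \phi)^{1/s}$. We write $C$ for absolute constants, $C_\delta$ for constants depending only on $\delta$, and $a \ll b$ for $a/b \to 0$. We will use three groups of standard facts.

The Hermite polynomials $\mathrm{He}_j$ are orthogonal under $\phi$, with $\|\mathrm{He}_j\|_2^2 = j!$. For standard normal $Z$, any $\rho \in [0,1]$, and any polynomial $p$ of degree at most $k$:
\begin{equation}\label{hermite}
\E \, \mathrm{He}_j\big(\rho z + \sqrt{1-\rho^2}\, Z\big) = \rho^j \, \mathrm{He}_j(z), \qquad \|p\|_2 \le 3^k \|p\|_1
\end{equation}
The inequality combines hypercontractivity $\|p\|_4 \le 3^{k/2}\|p\|_2$ \cite{odonnell} with H\"older's inequality $\|p\|_2^3 \le \|p\|_1 \|p\|_4^2$. The Hermite functions $\psi_j$ are orthonormal in $L^2(\R)$, solve $\psi_j'' = (z^2-2j-1)\psi_j$, and satisfy $|\psi_j| \le 1$ \cite{indritz}. The span of $\psi_0,\dots,\psi_k$ is $\{p\phi : \deg p \le k\}$.

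Next, suppose that each of a sequence of i.i.d.\ rollouts yields $M$ random variables with variances at most $V$, where $V \ge 1$, and let $\delta \le 1/2$. The median of means \cite{lugosi} estimates all $M$ expectations to within $\delta$, with probability at least $1-\delta$, from $C V \delta^{-2} \ln(M/\delta)$ rollouts.

Finally, for $j \ge 1$ and $N \ge 2$ there is a list $A_j$ of at most $(2N)^{2j}$ unit vectors in $\R^N$ such that, for $a$ uniform in $A_j$ and every $y \in \R^N$:
\begin{equation}\label{moment}
\E_a (a^T y)^{2j} \le (2j-1)!! \left( |y|^2/N \right)^j
\end{equation}
To obtain it, evaluate a random polynomial of degree below $2j$ at $N$ distinct points of a binary field with fewer than $2N$ elements, and use one bit of each value to choose a coordinate $\pm N^{-1/2}$. The coordinates are $2j$-wise independent \cite{joffe}, and the moments of random signs are dominated by Gaussian moments. Note that $(2j-1)!!$ is at most each of $2^j j!$, $\,j^j$ and $\sqrt{2}\,(2j/e)^j$.

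\section{Rollout bounds in the two formulations}

We begin with the intuition. An S-learner can evaluate a policy by weighting rollouts with the likelihood ratio $e^{rZ-B}$, where $Z$ is the component of the noise along that policy. A D-learner knows only the additional noise which it injects itself. If the injected variance per coordinate is much larger than $N^{-1/2}$, then $\sum |u_t|^2$ moves by more than its natural fluctuation. The system can detect this and return an uninformative outcome. So the learner's information about $Z$ has squared correlation around $N^{-1/2}$, and recovering each further power of $Z$ costs a factor $\sqrt{N}$ in rollouts. In effect, a D-learner must replace the likelihood ratio with a polynomial.

\subsection{Restriction to polynomial weights}

Since $e^{rz-B}\phi(z) = \phi(z-r)$, the relevant approximation error is:
\begin{equation}\label{primal}
E_k(B) \equiv \frac{1}{2} \min_{\deg p \le k} \int \left| \phi(z-r) - p(z)\phi(z) \right| dz
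\end{equation}
It lies in $(0,1/2]$ and is non-increasing in $k$. For a bounded function $h$, let $\bar{h}(t) \equiv \int h(z)\phi(z-t)dz$. Call $h$ \emph{$k$-balanced} if $\int h p \phi = 0$ whenever $\deg p \le k$. Duality between $L^1$ and $L^\infty$ gives:
\begin{equation}\label{dual}
E_k(B) = \max \left\{ \bar{h}(r) : \ |h| \le \tfrac{1}{2}, \ h \textrm{ is $k$-balanced} \right\}
\end{equation}
The next lemma shows that $E_k(B)$ falls from $1/2$ to $0$ as $k$ passes $B$.

\begin{lemma}\label{approx}
Fix $\delta > 0$.
\begin{enumerate}
\item[(a)] For all large $k$ there is a $k$-balanced $h$ with $|h(z) - \one\{z > \sqrt{2k}+\delta\}| \le \delta$ for all $z$.
\item[(b)] If $k \ge (1+\delta)B$, then $E_k(B) \le C_\delta e^{-\gamma B}$, where $\gamma \equiv ((1+\delta)\ln(1+\delta)-\delta)/2 > 0$.
\item[(c)] As $B \to \infty$, we have $E_k(B) = \frac{1}{2}\Phi(r - \sqrt{2k}) + o(1)$ uniformly in $k$.
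\end{enumerate}
\end{lemma}

\noindent \textbf{Proof.} (a) Let $z_0 = \sqrt{2k}+\delta$ and $z_1 = \sqrt{2k}+\delta/2$. For large $k$ define $\alpha \ge 1$ by $\alpha^2 = \delta\sqrt{2k}-1$, so that $z^2-2j-1 \ge \alpha^2$ for $z \ge z_1$ and $j \le k$. On $[z_1,\infty)$, each of the functions $\pm\psi_j(z) - e^{-\alpha(z-z_1)}$ is non-positive at $z_1$, tends to zero at infinity, and has positive second derivative wherever it is positive. It cannot have a positive maximum, so $|\psi_j(z)| \le e^{-\alpha(z-z_1)}$ there. Now define:
\begin{equation}
h(z) = \one\{z>z_0\} - \sum\nolimits_{j \le k} \psi_j(z) \int_{z_0}^\infty \psi_j
\end{equation}
This is orthogonal to $\psi_0,\dots,\psi_k$, hence $k$-balanced. The sum is bounded in absolute value by $(k+1)e^{-\alpha\delta/2}$, which tends to zero.

(b) For complex $\zeta$, consider the power series:
\begin{equation}
F_\zeta(z) \equiv \phi(z) \exp\left( rz\zeta - r^2(1+\zeta^2)/4 \right) = \sum\nolimits_{j \ge 0} \zeta^j P_j(z)\phi(z)
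\end{equation}
Each $P_j$ is a real polynomial of degree at most $j$, and $F_1(z) = \phi(z-r)$. Completing the square yields:
\begin{equation}\label{modulus}
|F_\zeta(z)| = \phi(z - r\,\mathrm{Re}\,\zeta) \, e^{B(|\zeta|^2-1)/2}
\end{equation}
Cauchy's formula on the circle $|\zeta|^2 = 1+\delta$ then gives $\int |P_j|\phi \le (1+\delta)^{-j/2} e^{B\delta/2}$. Take $p = \sum_{j \le k} P_j$ in (\ref{primal}), and sum this bound over $j > k$.

(c) Both sides are non-increasing in $k$ and lie in $[0,1/2]$, and $\frac12\Phi$ takes every value in $(0,1/2)$. So it suffices to treat sequences along which $\sqrt{2k}-r$ has a finite limit $y_0$. Then also $(k-B)/r \to y_0$. Dividing the function from (a) by $2+2\delta$, using it in (\ref{dual}), and letting $\delta \to 0$ gives $\liminf E_k(B) \ge \frac12\Phi(-y_0)$.

For the reverse bound, let $\chi$ be smooth, with values in $[0,1]$ and compact support in $(-\infty,y_0)$. Write $\chi(y) = \int \hat\chi(s)e^{isy}ds$ with $\hat\chi$ integrable. The polynomial $p = \sum_j \chi((j-B)/r)P_j$ eventually has degree at most $k$, and:
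\begin{equation}
p(z)\phi(z) = \int \hat\chi(s) \, e^{-isr/2} F_\zeta(z) \, ds, \quad \textrm{where } \zeta = e^{is/r}
\end{equation}
For fixed $s$ we have $\zeta - \zeta^2/4 - 3/4 = is/(2r) + O(r^{-3})$. Therefore, for every $y$:
\begin{equation}
e^{-isr/2}F_\zeta(r+y) = \phi(y) \exp\left( ry(\zeta-1) + r^2\left(\zeta - \tfrac{\zeta^2}{4} - \tfrac34\right) - \tfrac{isr}{2} \right) \longrightarrow \phi(y)e^{isy}
\end{equation}
By (\ref{modulus}) these functions and their limit all have $L^1$ norm one, so by Scheff\'e's lemma the convergence holds in $L^1$. Dominated convergence in $s$ shows that $(p\phi)(r+y) \to \chi(y)\phi(y)$ in $L^1$. Hence $\limsup E_k(B) \le \frac12\int(1-\chi)\phi$, which can be made arbitrarily close to $\frac12\Phi(-y_0)$. $\square$

\subsection{Construction of hard MDPs}

Fix $\delta \in (0,1/2)$, $N \ge 2$ and an integer $1 \le j \le N$. Choose a number $b$ and a function $h$ such that $b$ and all values of $b+h$ lie in $[\delta,1-\delta]$. Stack the controls of a rollout into $u \in \R^N$, and similarly for $\eta$ and $d$. For a hidden direction $a \in A_j$, define:
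\begin{equation}
g_a(u) \equiv h(a^Tu) \, \one\left\{ |u|^2 - (a^Tu)^2 \le T \right\}, \quad \textrm{where } T = N-1+L\sqrt{jN}, \quad L = \sqrt{2/\delta}
\end{equation}
The state cost $Y$ will be $1$ with probability $b + g_a(u)$, and $0$ otherwise. The indicator erases the signal when the learner injects too much energy. The components of $d$ along $a$ and orthogonal to $a$ are independent, so:
\begin{equation}\label{G}
G_a(\eta) \equiv \E_d \, g_a(\eta+d) = \bar{h}(a^T\eta) \ \beta\left( |\eta|^2 - (a^T\eta)^2 \right)
\end{equation}
Here $\beta(m)$ is the probability that a $\chi^2$ variable with $N-1$ degrees of freedom and non-centrality $m$ is at most $T$. Chebyshev's inequality gives $\beta(0) \ge 1-\delta$.

We now realize this cost with deterministic dynamics and a state $x_t = (\xi,y_t) \in \R \times \R^2$. The label $\xi$ is drawn uniformly from $[0,K)$, for a large integer $K$, and is constant during the rollout. Split $a$ into blocks $a_t$ matching $u_t$, and let $U_t = \sum_{s<t} (a_s^Tu_s, |u_s|^2) \in \R^2$. Note that $U_H$ determines $g_a(u)$. Fix a homeomorphism $\iota : \R^2 \to (0,1)^2$, and tables $\omega_t$ indexed by $\lfloor \xi \rfloor$, with entries in $[0,1)^2$ for $0<t<H$ and in $[0,1)$ for $t=H$. Set $y_0 = 0$ and:
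\begin{equation}
\begin{aligned}
y_t & = \left(\iota(U_t) + \omega_t(\lfloor\xi\rfloor)\right) \bmod 1, \quad 0<t<H \\
y_H & = (Y,0), \quad \textrm{where } Y = \one\left\{ \left(\xi + \omega_H(\lfloor\xi\rfloor)\right) \bmod 1 < b + g_a(u) \right\}
\end{aligned}
\end{equation}
The only state cost is the terminal one, which reads $Y$ from the state. Given the tables, $U_t$ can be recovered from $x_t$ for $t<H$, so $x_{t+1}$ is a function of $(x_t,u_t)$ as required. The fractional part of $\xi$ is uniform and independent of $\lfloor\xi\rfloor$. Thus for every choice of tables, the open-loop policy $\mu_t = \theta_t$ with $\theta \in \R^N$ has:
\begin{equation}\label{hardc}
c(\theta) = b + G_a(\theta)
\end{equation}

\noindent The information in one rollout is controlled by:
\begin{equation}
\Gamma_S \equiv \sup_u \E_a \, g_a(u)^2, \qquad \Gamma_D \equiv \sup_\eta \E_a \, G_a(\eta)^2
\end{equation}
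By Jensen's inequality $\Gamma_D \le \Gamma_S$. We write $\Gamma$ for the one that matches the learner.

\begin{lemma}\label{info}
Suppose a learner uses $n \ge 1$ rollouts, where $n\Gamma \le \delta^3$ and $K \ge n^2/\delta$. Draw $a$ and all table entries independently and uniformly. Then the joint law of $a$ and the learner's output is within total variation distance $2\delta$ of a product law, in which $a$ is uniform and the law of the output does not depend on $h$.
\end{lemma}

\noindent \textbf{Proof.} Consider the modified experiment in which the tables are redrawn before every rollout. It can be coupled with the true experiment so that they agree unless two rollouts share a value of $\lfloor\xi\rfloor$. This has probability at most $n^2/K \le \delta$.

In the modified experiment each of $y_1,\dots,y_{H-1}$ is shifted by a fresh uniform variable. So $x_0,\dots,x_{H-1}$ have a fixed law, and are independent of $a$, of the earlier rollouts, of the learner's random choices, and of the current noise $d$. The learner's inputs therefore carry no information about $d$. Given everything observed before $x_H$, the cost $Y$ is Bernoulli with mean $b+g_a(u)$ in (S) and $b+G_a(\eta)$ in (D).

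Let $\mathbb{P}_a$ be the law of the whole interaction in the modified experiment, and $\mathbb{P}_0$ its law when $h$ is replaced with zero. The KL divergence between Bernoulli laws with means $b,b' \in [\delta,1-\delta]$ is at most $2(b-b')^2/\delta$. Apply the chain rule, and note that the inputs under $\mathbb{P}_0$ do not depend on $a$. This gives $\E_a \mathrm{KL}(\mathbb{P}_0 \| \mathbb{P}_a) \le 2n\Gamma/\delta \le 2\delta^2$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb{P}_0$ and $\mathbb{P}_a$ is at most $\delta$ on average over $a$. $\square$

\begin{lemma}\label{gamma}
If $h(z) = 0$ for $z \le \sqrt{2j}$, then $\Gamma_S \le \sqrt{2}\, e^{-j} \big(1 + C_\delta\sqrt{j/N}\big)^j$. If $h$ is $(j-1)$-balanced, then $\Gamma_D \le \big(C_\delta \sqrt{j/N}\big)^j$.
\end{lemma}

\noindent \textbf{Proof.} In the first case, $g_a(u) \ne 0$ implies $(a^Tu)^2/|u|^2 \ge 2j/(T+2j)$. By (\ref{moment}) and Markov's inequality, the probability of this event over $a$ is at most:
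\begin{equation}
(2j-1)!! \left( \frac{T+2j}{2jN} \right)^j \le \sqrt{2}\, e^{-j} \left( 1 + (L+2)\sqrt{j/N} \right)^j
\end{equation}
Since $|g_a| \le 1$, the first claim follows.

In the second case, use $\bar{h}^{(m)}(t) = \int h(t+z)\mathrm{He}_m(z)\phi(z)dz$. The derivatives of order below $j$ vanish at zero, and $|\bar{h}^{(j)}| \le \sqrt{j!}$ everywhere. By Taylor's theorem $\bar{h}(t)^2 \le t^{2j}/j!$ for all $t$, and (\ref{moment}) gives:
\begin{equation}\label{signal}
\E_a \, \bar{h}(a^T\eta)^2 \le \left( 2|\eta|^2/N \right)^j
\end{equation}
This handles small inputs. For large inputs, apply the Chernoff bound with $\tau = \sqrt{j/N} \le 1$, using $\ln(1+2\tau) \ge 2\tau - 2\tau^2$:
\begin{equation}\label{chernoff}
\beta(m) \le e^{\tau T} (1+2\tau)^{-(N-1)/2} e^{-m\tau/(1+2\tau)} \le \exp\left( (L+1)j - m\tau/3 \right)
\end{equation}
Write $|\eta|^2 = 3y\sqrt{jN}$ with $y \ge 0$. By (\ref{G}, \ref{signal}, \ref{chernoff}), the directions with $(a^T\eta)^2 \le |\eta|^2/2$ contribute to $\E_a G_a(\eta)^2$ at most:
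\begin{equation}
\left( 6\tau y \, \min\left\{1, e^{2L+2-y}\right\} \right)^j \le \left( 12(L+1)\tau \right)^j
\end{equation}
By (\ref{moment}) the other directions have probability at most $(2j/N)^j \le (2\tau)^j$, and $|G_a| \le 1$. The total is at most $((12L+14)\tau)^j$ for every $\eta$. $\square$

\subsection{Learning algorithms}

We return to an arbitrary MDP in our family. The learner is given $M$ feedback policies of energy at most $B$, and has to estimate $c(\mu)$ for all of them from one batch of rollouts. Here $k \ge 0$ is an integer and $0 < \delta \le 1/2$.

It is convenient to make the energy constant. Given a policy $\nu$ of energy at most $B$, abbreviate $\nu_t = \nu_t(x_t)$. Append a fictitious step $t=H$, which does not affect the system, with scalar control $\nu_H = (r^2 - \sum_{t<H}|\nu_t|^2)^{1/2}$. Suppose the system is driven by $u_t = \sigma z_t$, where $z_0,\dots,z_H$ are independent standard normal, and define:
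\begin{equation}
Z \equiv r^{-1} \sum\nolimits_{t \le H} \nu_t^T z_t
\end{equation}
Each $\nu_t$ is determined before $z_t$ is drawn, and $\sum_{t \le H}|\nu_t|^2 = r^2$. Conditioning one step at a time gives $\E \, e^{\alpha Z - \alpha^2/2} = 1$ for all real $\alpha$, so $Z$ is standard normal despite the feedback. Moreover $e^{rZ-B}$ is the likelihood ratio of the process in which $z_t$ has conditional mean $\nu_t$.

In (S) we can use truncated importance sampling, which is standard \cite{chatterjee,papini}.

\begin{lemma}\label{upS}
An S-learner can estimate all $M$ costs to within $\frac12\Phi(r-\sqrt{2k}) + \delta$, with probability at least $1-\delta$, from $C e^k \delta^{-2}\ln(M/\delta)$ rollouts.
\end{lemma}

\noindent \textbf{Proof.} Take $\sigma = 1$ and $\nu = \mu$, and apply the median of means to $\frac12 + (Y-\frac12)\,e^{rZ-B}\one\{Z \le \sqrt{2k}\}$. Without the indicator this has mean $c(\mu)$, so the bias is at most $\frac12\Phi(r-\sqrt{2k})$. The truncated weight has mean at most $1$ and is bounded by $e^{r\sqrt{2k}-B} \le e^k$, so the variance is at most $e^k$. $\square$

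\medskip
In (D) there are two obstacles: $Z$ is not observed, and injected noise changes the cost we are trying to estimate. We handle the first with polynomial weights, and the second by extrapolating in the injected variance.

\begin{lemma}\label{upD}
Let $1 \le l \le N/4$ be an integer and $0 < \kappa \le 1/4$. A D-learner can estimate all $M$ costs to within $11^{l-1}E_k(B) + (11\kappa)^l + \delta$, with probability at least $1-\delta$, from a number of rollouts at most:
\begin{equation}
C^l \left( 18\kappa^{-1}\sqrt{N/l} \right)^k \delta^{-2}\ln(M/\delta)
\end{equation}
\end{lemma}

\noindent \textbf{Proof.} Let $c_s(\mu)$ be the expected state cost of $\mu$ when the noise covariance is $(1+s)I$. We first estimate this for a given $s \in (0,1]$. The learner draws independent standard normal $w_0,\dots,w_H$ and plays $\eta_t = \sqrt{s}\,w_t$. Then $u_t = \sigma z_t$ with $\sigma^2 = 1+s$ and $z_t$ standard normal; at the fictitious step we define $z_H$ in the same way from an imaginary $d_H$. Set $\nu = \mu/\sigma$, which has energy at most $B$. The likelihood ratio identity becomes:
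\begin{equation}\label{cs}
c_s(\mu) = \tfrac12 + \E\left[ (Y-\tfrac12) \, e^{rZ-B} \right]
\end{equation}
The learner sees the states, and so it can compute $W \equiv r^{-1}\sum_{t \le H}\nu_t^Tw_t$.

With $\rho^2 = s/(1+s)$ we have $w_t = \rho z_t + \sqrt{1-\rho^2}\,w_t'$, where $w'$ is standard normal and independent of $(x_0,z)$. The latter pair determines the trajectory, and hence $Y$ and all $\nu_t$. Conditional on it, $W \sim \mathcal{N}(\rho Z, 1-\rho^2)$. In particular $W$ is standard normal. Let $p = \sum_{j \le k}p_j\mathrm{He}_j$ be a minimizer in (\ref{primal}), so that $\|p\|_1 \le 2$, and define:
\begin{equation}
X \equiv \tfrac12 + (Y-\tfrac12) \sum\nolimits_{j \le k} p_j \, \rho^{-j} \, \mathrm{He}_j(W)
\end{equation}
By (\ref{hermite}), $\E X = \frac12 + \E[(Y-\frac12)p(Z)]$. Comparing with (\ref{cs}), and using orthogonality and (\ref{hermite}) for the variance:
\begin{equation}\label{biasvar}
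|\E X - c_s(\mu)| \le E_k(B), \qquad \mathrm{Var}\,X \le \tfrac14 \rho^{-2k}\|p\|_2^2 \le (18/s)^k
\end{equation}

Next we extrapolate to $s=0$. Under $\mu$, the cost $Y$ is a fixed function of $x_0$ and the noise vector, and $s$ enters only through the Gaussian density of that vector. Thus $c_s(\mu)$ extends analytically to $\mathrm{Re}\,s > -1$. Let $\varrho = \sqrt{l/N} \le 1/2$. For complex $|s| \le \varrho$, integrating the modulus of the density gives:
\begin{equation}
|c_s(\mu)| \le \left( \frac{|1+s|}{\mathrm{Re}(1+s)} \right)^{N/2} \le (1+4\varrho^2)^{N/4} \le e^l
\end{equation}
By Cauchy's estimate, $|\partial_s^l c_s|/l! \le (2e/\varrho)^l$ on $[0,\varrho/2]$. Choose nodes $s_i = \kappa\varrho(1+i/l)$ for $i = 1,\dots,l$, and let $\alpha_i$ be the Lagrange weights for evaluating the interpolating polynomial at zero. The remainder formula and the explicit form of the weights give:
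\begin{equation}\label{extrap}
\begin{aligned}
\Big| c(\mu) - \sum\nolimits_i \alpha_i c_{s_i}(\mu) \Big| & \le (2\kappa\varrho)^l (2e/\varrho)^l \le (11\kappa)^l \\
\sum\nolimits_i |\alpha_i| \le \sum\nolimits_i \frac{(2l)^{l-1}}{(i-1)!\,(l-i)!} & = \frac{(4l)^{l-1}}{(l-1)!} \le (4e)^{l-1} \le 11^{l-1}
\end{aligned}
\end{equation}
At each node, estimate $\E X$ for all policies by the median of means with $\delta/11^l$ in place of $\delta$. Combine the results with weights $\alpha_i$. The error bound follows from (\ref{biasvar}, \ref{extrap}), and the rollout count from $s_i \ge \kappa\sqrt{l/N}$. $\square$

\subsection{Summary of rollout bounds}

Informally, the lemmas fit together as follows:
\begin{enumerate}
\item For large $B$, a weight truncated at $Z=\sqrt{2k}$ and a polynomial weight of degree $k$ have the same worst-case bias. It disappears as $k$ passes $B$.
\item In (S), each unit of $k$ costs a factor of about $e$ in rollouts, in both the lower and the upper bound.
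\item In (D), each unit costs a factor of order $\sqrt{N}$ when $k$ is fixed, and of order $\sqrt{N/B}$ when $k$ is a fixed multiple of $B$ larger than $B$.
\end{enumerate}

\section{Sample complexity of the equivalent MDPs}

We first consider policy optimization over open-loop policies $\theta \in \R^N$, where $J(\theta) = c(\theta) + \lambda|\theta|^2/2$. For $H=1$ this is the choice of the mean of a Gaussian policy. No constraint is placed on $\theta$. The control cost supplies the energy scale: since $J(0) \le 1$, a policy can improve on $\theta = 0$ by more than $\varepsilon$ only if its energy is below $(1-\varepsilon)/\lambda$.

Let $n_S$ and $n_D$ be the smallest numbers of rollouts with which some S-learner and some D-learner, in every MDP with the given $n_u, H, \lambda$, return $\hat\theta$ satisfying $J(\hat\theta) \le \inf_\theta J(\theta) + \varepsilon$ with probability at least $2/3$.

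\begin{theorem}\label{opt}
Fix $\varepsilon \in (0,1)$ and let $B = (1-\varepsilon)/\lambda$. As $B \to \infty$ and $N/B \to \infty$:
\begin{equation}
e^{(1-o(1))B} \le n_S \le N e^{(1+o(1))B}, \qquad n_D = \left( N/B \right)^{(1/2+o(1))B}
\end{equation}
\end{theorem}

\noindent \textbf{Proof.} Fix $\delta > 0$, small in terms of $\varepsilon$. We prove each bound with an additional factor $1+O(\delta)$ in the exponent, where the constant depends only on $\varepsilon$, and then let $\delta \to 0$.

\emph{Lower bounds.} Let $B' = (1-\varepsilon-9\delta)/\lambda$, $r' = \sqrt{2B'}$ and $j = \lfloor(1-\delta)B'\rfloor$. In (S) let $h_0 = \one\{z>\sqrt{2j}\}$. In (D) let $h_0$ be the function from Lemma \ref{approx}(a) with $k=j-1$. In both cases $-\delta \le h_0 \le 1+\delta$, and eventually $\bar{h}_0(r') \ge 1-2\delta$ because $r'-\sqrt{2j} \to \infty$. Build the hard MDPs with $b = 1-2\delta$ and $h = -(1-4\delta)h_0$, which keeps $b+h$ in $[\delta,1-\delta]$. By (\ref{G}, \ref{hardc}):
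\begin{equation}
J(r'a) \le 1-2\delta - (1-4\delta)(1-2\delta)(1-\delta) + \lambda B' \le 1-\varepsilon-4\delta
\end{equation}
A successful output must therefore have $c(\hat\theta) \le 1-4\delta$, and so $|G_a(\hat\theta)| \ge 2\delta$.

Suppose $n\Gamma \le \delta^3$, where we may assume $n \ge 1$. If $\hat\theta$ were independent of $a$, Markov's inequality would bound the probability of this event by $\Gamma_D/(4\delta^2) \le \delta$. By Lemma \ref{info} the success probability is then at most $3\delta$ on average over the hard MDPs, and hence in one of them. So a successful learner needs $n > \delta^3/\Gamma$. Lemma \ref{gamma} now yields $\ln n_S \ge (1-o(1))j$ and $\ln n_D \ge (\frac12-o(1))\,j\ln(N/B)$.

\emph{Upper bounds.} Now let $B' = (1-\varepsilon+5\delta)/\lambda$, $r' = \sqrt{2B'}$ and $k = \lceil(1+\delta)B'\rceil$. Take a $\delta$-net of the ball $|\theta| \le r'$ with $M \le (1+2r'/\delta)^N$ points, all inside the ball. By Pinsker's inequality $c$ is $\frac12$-Lipschitz, and $\lambda r' \to 0$, so eventually $J$ is $1$-Lipschitz on the ball. Suppose we estimate $c$ to within $2\delta$ on the net, and return the point with the smallest estimated $J$. Then $J(\hat\theta)$ is within $5\delta \le \varepsilon$ of the minimum over the ball, and in particular $J(\hat\theta) \le 1+5\delta$. Outside the ball, $J(\theta) \ge \lambda B' \ge J(\hat\theta)-\varepsilon$. Thus $\hat\theta$ is successful.

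It remains to produce the estimates, using the lemmas with $B'$ in place of $B$. In (S), Lemma \ref{upS} does so with $Ne^{k+o(B)}$ rollouts, since $\Phi(r'-\sqrt{2k}) \to 0$. In (D), use Lemma \ref{upD} with $\kappa = 1/22$ and $l = \lceil\gamma B'/3\rceil$, where $\gamma$ is from Lemma \ref{approx}(b). Since $\ln 11 < 3$, we have $11^{l-1}E_k(B') + 2^{-l} \to 0$. For fixed $\delta$ the number of rollouts is $Ne^{O(B)}(N/B)^{k/2}$. The factor $Ne^{O(B)}$ equals $(N/B)^{o(B)}$. $\square$

\begin{corollary}
For every $m$ there is a constant $\lambda > 0$ for which $n_S = O(N)$ and $n_D = \Omega(N^m)$. For $\lambda = (1-\varepsilon)/\ln N$, we have $n_S \le N^{2+o(1)}$ and $n_D = N^{(1/2+o(1))\ln N}$.
\end{corollary}

\noindent The two learners here minimize the same function $J$, with the same gradients and the same stationary points. The gap comes entirely from whether the learner knows the control which the system received.

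\subsection{Application to policy evaluation}

For evaluation we can find the limiting error itself. Suppose the learner is given at most $M$ feedback policies of energy at most $B$. Let $\err_S(n)$ and $\err_D(n)$ be the minimax values of $\E\max_\mu|\hat{c}(\mu)-c(\mu)|$ with $n$ rollouts, where the worst case is over both the MDP and the policies. We may assume that all estimates lie in $[0,1]$.

\begin{theorem}\label{stair}
Fix $B>0$ and an integer $k \ge 0$, and let $N \to \infty$ with $M \ge (2N)^{2k+2}$. Then:
\begin{equation}
\begin{aligned}
\err_S(n) & \to 0 && \textrm{if } \ \ln M \ll n \\
\err_D(n) & \to E_k(B) > 0 && \textrm{if } \ N^{k/2}\ln M \ll n \ll N^{(k+1)/2}
\end{aligned}
\end{equation}
\end{theorem}

\noindent \textbf{Proof.} The first claim is Lemma \ref{upS} with a large fixed truncation level and a small fixed $\delta$. Lemma \ref{upD} with $l=1$ and $\kappa = \delta/11$ gives, for every $k$:
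\begin{equation}\label{evalup}
\err_D(n) \le E_k(B) + 3\delta \quad \textrm{whenever } n \ge C_\delta^{k+1} N^{k/2}\ln M
\end{equation}

For the lower bound, take any $j \le N$ with $(2N)^{2j} \le M$, and any $h_*$ with $|h_*| \le 1/2$ and $\bar{h}_*(r) \ge 0$. Build the hard MDPs with $b=1/2$ and $h = \pm(1-2\delta)h_*$, and give the learner the open-loop policies $\{ra' : a' \in A_j\}$. The policy along the hidden direction has $c(ra) = \frac12 \pm \Delta$, where $\Delta = (1-2\delta)\beta(0)\bar{h}_*(r) \ge \bar{h}_*(r)-2\delta$. The product law in Lemma \ref{info} is the same for both signs. Under that law, the error at $ra$ averaged over the two signs is at least $\Delta$. So in both formulations:
\begin{equation}\label{evallow}
\err(n) \ge \bar{h}_*(r) - 4\delta \quad \textrm{whenever } n\Gamma \le \delta^3
\end{equation}
Now take $j=k+1$ and let $h_*$ be a maximizer in (\ref{dual}). Lemma \ref{gamma} gives $n\Gamma_D \to 0$, and the result follows as $\delta \to 0$. $\square$

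\medskip
For polynomially many policies, an S-learner thus reaches any fixed accuracy with $O(\ln N)$ rollouts. A D-learner makes progress only when $n$ crosses a power of $\sqrt{N}$, up to a logarithmic factor. The first level is $E_0(B) = \Phi(r)-\frac12$, as seen by taking $p = e^{-B}$ in (\ref{primal}) and $h = \frac12\mathrm{sign}(z)$ in (\ref{dual}).

When $B$ grows, the steps merge into a smooth curve. The two formulations then follow the same curve, and differ only in the base of a logarithm.

\begin{theorem}\label{curve}
Let $N, B \to \infty$ with $M \ge (2N)^{3B}$ and $(\ln\ln M)^2 \ll B \ll (\ln N/\ln\ln N)^2$. Then uniformly in $n \ge 1$:
\begin{equation}
\begin{aligned}
\err_S(n) & = \tfrac12\Phi\left( \sqrt{2B} - \sqrt{2\log_e n} \right) + o(1) \\
\err_D(n) & = \tfrac12\Phi\left( \sqrt{2B} - \sqrt{2\log_{\sqrt{N}} n} \right) + o(1)
\end{aligned}
\end{equation}
\end{theorem}

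\noindent \textbf{Proof.} Let $m = \log_e n$ in (S) and $m = \log_{\sqrt{N}}n$ in (D). The errors are non-increasing in $n$ and lie in $[0,1/2]$. As in Lemma \ref{approx}(c), it suffices to treat $m = B + (y_0+o(1))r$ with $y_0$ finite, and to show that the error tends to $\frac12\Phi(-y_0)$. Fix $\delta$. The assumptions imply $\ln M = e^{o(r)}$ and $(C_\delta B)^{2B} = N^{o(r)}$.

Take $k = \lfloor m-\delta r\rfloor$. Then $n$ eventually exceeds the rollout count in Lemma \ref{upS} or in (\ref{evalup}) respectively. Using Lemma \ref{approx}(c) in the second case, both errors are at most $\frac12\Phi(-y_0+\delta) + 3\delta + o(1)$.

Next take $j = \lceil m+\delta r\rceil$, so that eventually $2j \le 3B$. In (S) let $h_* = \frac12\one\{z>\sqrt{2j}\}$. In (D) let $h_*$ be a maximizer in (\ref{dual}) for degree $j-1$. Lemma \ref{gamma} gives $\Gamma_S = O(e^{-j})$ and $\Gamma_D \le N^{-j/2+o(r)}$ respectively, so $n\Gamma \to 0$. By (\ref{evallow}) and Lemma \ref{approx}(c), both errors are at least $\frac12\Phi(-y_0-\delta) - 4\delta - o(1)$. Finally let $\delta \to 0$. $\square$

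\medskip
The assumptions hold, for example, with $B = \ln N$ and $M = \lceil(2N)^{3B}\rceil$. In this regime, $n$ rollouts in (S) are worth the same as $n^{(\ln N)/2}$ rollouts in (D).

\section{Discussion}

The equivalence in \cite{todorov} preserves the objective, but not the cost of optimizing it from data. We measured this loss in the Quadratic-Gaussian family, with matching exponents for optimization in (D) and exact limits for evaluation. The lower bounds apply to any critic, including the state value critics proposed in \cite{todorov}. Indeed for $H=1$ the value of every successor state is the terminal cost, which is the same in all our hard MDPs and can be given to the learner. The model-based algorithms outlined in \cite{todorov} avoid the lower bounds because they have access to $f$. So do algorithms which record the executed control, since they are S-learners in our sense. In \cite{he}, observing the sampled action is optional in the formulation, and is used to improve the critic. Our results show how much that option can be worth.

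The closest earlier result we know of is due to Eldowa, Cesa-Bianchi, Metelli and Restelli \cite{eldowa}. They compare bandits in which the outcome sampled by a policy is observed \cite{papini} with linear bandits in which it is not. For a specially constructed family of policies on a finite outcome set, they show that similarity between policies helps in the first model and not in the second. For Gaussian policies we find that sharing remains possible, since Lemma \ref{upD} is logarithmic in $M$, and we determine its price. Rajaraman, Han, Jiao and Ramchandran \cite{rajaraman} study bandits whose reward depends on one hidden direction, and obtain a cost of order $N^p$, up to logarithms, for the link function $t^p$ with $p \ge 2$. There the link is given and the actions are confined to a ball. Here the inputs are unrestricted and the state cost is any bounded function, so both the degree and the useful input radius come out of the minimax problem. Recent lower bounds for policy gradient methods \cite{paczolay} concern the dependence on accuracy under first-order feedback, which is a different question.

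Several of our tools are borrowed. The $e^B$ scale in (S) is the familiar sample size for importance sampling \cite{chatterjee}. Hiding a direction behind vanishing moments, and finding the hard function by $L^1$ duality, come from statistical query lower bounds \cite{dks,dkpz,dk}. Those bounds restrict the algorithm, whereas the hidden noise and the energy cutoff in $g_a$ make ours hold for all learners. Random encodings which make observed states uninformative are used in rich-observation lower bounds \cite{sekhari}. Undoing noise on low-degree coefficients is used in learning with attribute noise \cite{bshouty}. The radius $\sqrt{2k}$ is classical in weighted approximation \cite{mhaskar}, and $F_\zeta$ is the coherent state expansion of the harmonic oscillator.

Our results have limits. They count rollouts rather than computation, and the optimizer in Theorem \ref{opt} searches an exponentially large net. The bounds on $n_S$ in that theorem differ by a factor $N$, which affects the exponent when $B = O(\ln N)$. The hard dynamics are discontinuous, and the executed controls cannot be inferred from the states without knowing $f$. When an inverse model can be learned cheaply, a D-learner can recover the controls and proceed as in (S). We have not determined how much regularity this requires.

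\begin{thebibliography}{99}

\bibitem{todorov} E. Todorov. Equivalence of stochastic and deterministic policy gradients. arXiv:2505.23244, 2025.

\bibitem{sutton} R. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NIPS}, 1999.

\bibitem{silver} D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra and M. Riedmiller. Deterministic policy gradient algorithms. \emph{ICML}, 2014.

\bibitem{he} J. He, A. R. Mahmood and M. White. Distributions as actions: A unified framework for diverse action spaces. \emph{ICLR}, 2026. arXiv:2506.16608.

\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}, Chapters 9 and 11. Cambridge University Press, 2014.

\bibitem{indritz} J. Indritz. An inequality for Hermite polynomials. \emph{Proceedings of the AMS}, 1961.

\bibitem{lugosi} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Foundations of Computational Mathematics}, 2019.

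\bibitem{joffe} A. Joffe. On a set of almost deterministic $k$-independent random variables. \emph{Annals of Probability}, 1974.

\bibitem{chatterjee} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 2018.

\bibitem{papini} M. Papini, A. M. Metelli, L. Lupo and M. Restelli. Optimistic policy optimization via multiple importance sampling. \emph{ICML}, 2019.

\bibitem{eldowa} K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

\bibitem{rajaraman} N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

\bibitem{paczolay} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati and M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

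\bibitem{dks} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem{dkpz} I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.

\bibitem{dk} I. Diakonikolas and D. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191, 2026.

\bibitem{sekhari} A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. \emph{NeurIPS}, 2021.

\bibitem{bshouty} N. Bshouty, J. Jackson and C. Tamon. Uniform-distribution attribute noise learnability. \emph{Information and Computation}, 2003.

\bibitem{mhaskar} H. Mhaskar and E. Saff. Where does the sup norm of a weighted polynomial live? \emph{Constructive Approximation}, 1985.

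\end{thebibliography}

\end{document}
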